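\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\hg}{\widehat g}
\newcommand{\poly}{\mathrm{poly}}

\title{\bfseries Submodular Maximization over Matroids from Imprecise
Comparisons of Feasible Sets, and Dueling-Bandit Learning}
\author{Claude}
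\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a nonnegative submodular function over a matroid of
rank $k$ on $n$ elements when no function value is ever revealed. The algorithm
may only ask which of two \emph{independent} sets is better, and the answer is
adversarial whenever their values differ by at most an unknown tolerance
$\xi$. For every fixed $\eps>0$ we give a polynomial-time algorithm with
expected value at least
\[
(\alpha-\eps)\OPT-\max\{2,\eps k\}\,\xi,
\]
where $\alpha=0.3856$ for non-monotone objectives and $\alpha=1-1/e$ for
monotone objectives. To our knowledge, no comparison algorithm was known to
reach even $1/e$ in the non-monotone case, and the optimal monotone factor was
known only with comparisons of arbitrary, possibly infeasible, sets.
The running time is $n^{\poly(1/\eps)}$, and we show that this error term
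requires $n^{\Omega(1/\eps)}$ comparisons. The algorithm runs a block version
of the Poisson exchange process and measures its gains against chains of
feasible sets, which can be calibrated with $O_\eps(\log n)$ guessed bits in
total. It yields $(\alpha-\eps)$-regret of order $\sqrt T$ for submodular
dueling bandits, and for full-bandit rewards observed through an unknown link
function, with every played set feasible.
\end{abstract}

\section{Introduction}

Submodular functions model the utility of a slate, a summary or a bundle, and
matroids describe which of these can be offered. For a matroid $M=(U,\I)$ of
rank $k$ with $|U|=n$, and a nonnegative submodular $f$, the task is to
approximate
\[
\OPT:=\max_{S\in\I}f(S).
\]
Greedy algorithms achieve $1/2$ for monotone $f$ \citep{FNW} and $1/4$ in
general \citep{BFNS}. They need very little from the objective, since every
step just picks the better of some feasible sets. The algorithms that achieve
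$1-1/e$ and $1/e$ \citep{CCPV,FNS,Ganz,Kulik} need much more. They average
numerical differences of $f$ over random sets, many of which are infeasible.

This distinction matters when $f$ has to be learned. \citet{Aggarwal} showed
that the Poisson-process algorithm of \citet{Kulik} keeps the factors $1-1/e$
and $1/e$, at an additive cost of $8k\xi$, if each value is adversarially
perturbed by at most $\xi$. That algorithm still reads numbers on the scale of
$f$, and it queries sets that are one element away from feasibility. A user
who is shown two slates provides neither. Both slates must be feasible, the
response is only a preference, and close calls are unreliable. Nor can the
numbers be reconstructed from the preferences. If $f$ is monotone and
$\varphi$ is increasing and concave, then $\varphi\circ f$ is also submodular
and induces the same order.

We ask whether the stronger factors survive when the algorithm is given only
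the information that greedy uses, and even that information is corrupted.

\paragraph{Resilient optimization without values.}
A \emph{$\xi$-controlled comparator} names a winner for every pair of
independent sets, subject only to
\begin{equation}
f(\text{winner})\ge f(\text{loser})-\xi.
\label{eq:comparator}
\end{equation}
It need not be transitive. Theorem~\ref{thm:main} gives an algorithm that uses
such a comparator, is not told $\xi$, and returns $A_{\rm out}\in\I$ with
\begin{equation}
\E f(A_{\rm out})\ge(\alpha-\eps)\OPT-\max\{2,\eps k\}\,\xi,
\qquad
\alpha=\begin{cases}0.3856,&f\text{ non-monotone},\\1-1/e,&f\text{ monotone}.\end{cases}
\label{eq:main}
\end{equation}
A value oracle with error $\xi$ provides a $2\xi$-controlled comparator.
Compared with \citet{Aggarwal}, we therefore use a weaker oracle on a smaller
domain, and obtain a larger non-monotone factor and a smaller error term.
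The price is a running time of $n^{\poly(1/\eps)}$. Our exponent is very
large, so the result concerns what is possible in polynomial time and is not a
practical method. Some dependence of the exponent on $\eps$ is unavoidable for
\eqref{eq:main} (Theorem~\ref{thm:lower}).

\paragraph{Rulers with short calibrations.}
Comparisons suffice to build a greedy chain of feasible sets. Its increments
are unknown, but submodularity makes them nearly decreasing. If they also lie
within a constant factor of each other, then constantly many breakpoints
determine all of them to a small relative error. After guessing the
breakpoints, we can measure another set by locating it along the chain. We
call such a family of marks a \emph{ruler} (Lemma~\ref{lem:ruler}). Its
resolution is limited by the size of the elements it is made of. We show that
a fine feasible ruler can be found whenever the small elements of an optimum
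still have something to contribute.

\paragraph{Block exchanges.}
The resolution of a ruler may be as coarse as the marginal of one element, so
single exchanges cannot be evaluated. We exchange whole blocks. Their gains
are large enough to measure, and they are measured after room has been made
for them, which keeps all compared sets independent. A linear program chooses
the entering blocks. Its capacity constraints play the role of the spiteful
drop of \citet{Kulik}.

\paragraph{Keeping the number of guesses constant.}
The process can take about $k$ steps, but we can afford only constantly many
rulers. For non-monotone objectives there is a further difficulty. One element
can destroy most of the value, so a random set need not stay in the range of
any ruler. We restore concentration by deleting elements whose expected
marginal is noticeably negative (Lemma~\ref{lem:variance}). A submartingale
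argument then bounds the expected numbers of deletions and rulers by a
function of $\eps$ alone (Lemma~\ref{lem:count}).

\paragraph{Learning from preferences.}
The comparison budget is deterministic and the tolerance need not be known.
This gives an anytime dueling-bandit algorithm with $(\alpha-\eps)$-regret
of order $\sqrt T$ that never plays a dependent set
(Corollary~\ref{cor:duel}).

\section{Related Work}

Table~\ref{tab:related} lists the closest guarantees for general matroids.

\subsection{Value Oracles and Full-Bandit Feedback}

With exact values, $1-1/e$ is attainable and optimal for monotone objectives
\citep{CCPV,NW}. For non-monotone objectives, the factor $1/e$ of \citet{FNS}
was raised to $0.385$ and then to $0.401$ \citep{BF19,BF24}. Combining local
search with random greedy choices gives $0.305$ \citep{Chen}.

We borrow several ideas from this literature. Our process is a block version
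of those of \citet{Ganz} and \citet{Kulik}. The potential in
Lemma~\ref{lem:grow} is their preprocessing potential, in the form used by
\citet{Kulik} and \citet{Aggarwal}, with a free weight. The step from $1/e$ to
$0.385$, which withholds a local optimum for an initial period, is due to
\citet{BF19}.

\citet{WanZhang} made the Poisson walk use feasible value queries by
evaluating an entering element after its partner has left. We do the same with
blocks. \citet{Quinn} obtain the factors $1-1/e$ and $0.401$ from noisy values
of feasible sets. Both papers estimate linear combinations of values, which
comparisons do not provide. Lower bounds for erroneous value oracles appear in
\citet{HorelSinger} and \citet{HassidimSinger}.

\subsection{Comparison Oracles}

The error model \eqref{eq:comparator} is that of \citet{Ajtai}.
\citet{Balcan} learn to predict comparisons of submodular functions.
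\citet{CohenAddad} study linear optimization from comparisons of feasible
sets, and point to submodular objectives as a further question.

The closest result is \citet{NoValues}. Its main theorem attains the optimal
monotone factor, up to any fixed $\eps$, by a continuous greedy method that
compares arbitrary sets. Like our algorithm, it produces a list of candidates
and selects among them by comparisons. Thus the monotone factor with
unrestricted comparisons is not new here. Our contributions are the
non-monotone guarantee, the restriction to feasible sets, and the tolerance of
adversarial answers.

\begin{table}[t]
\centering
\caption{Approximation factors for a general matroid, omitting $\eps$ and the
error terms.}
\label{tab:related}
\footnotesize
\begin{tabular}{@{}lllcc@{}}
\toprule
Paper & Feedback & Sets queried & Monotone & Non-monotone\\
\midrule
\citet{Aggarwal} & values $\pm\xi$ & feasible plus one & $1-1/e$ & $1/e$\\
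\citet{Quinn} & noisy values & feasible & $1-1/e$ & $0.401$\\
\citet{FNW} & comparisons & feasible & $1/2$ & --\\
\citet{BFNS} & comparisons & feasible & -- & $1/4$\\
\citet{NoValues}, Thm.~1.1 & comparisons & arbitrary & $1-1/e$ & --\\
\textbf{This paper} & \textbf{comparisons $\pm\xi$} & \textbf{feasible}
& $\mathbf{1-1/e}$ & $\mathbf{0.385}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Basic Tools}

Let $f:2^U\to\mathbb R_{\ge0}$ be submodular, let $n\ge2$, and write
$f(Y\mid S)=f(S\cup Y)-f(S)$. The matroid is given by an independence oracle.
Sampling from an explicit rational distribution takes unit time. We write
$R\sim tA$ if $R$ contains each element of $A$ independently with probability
$t$. For a set function $h$, put
\[
h[t,A]:=\E_{R\sim tA}\,h(R).
\]

\subsection{Controlled Comparator}

\begin{definition}
A $\xi$-controlled comparator is a fixed tournament on $\I$ satisfying
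\eqref{eq:comparator}. We write $S\succeq S'$ if $S=S'$ or $S$ beats $S'$.
\end{definition}

To \emph{rank} a family of independent sets, compare all pairs and order the
sets by their number of wins. The \emph{champion} is a set with the most wins.

\begin{lemma}[\citealp{Ajtai}]
\label{lem:rank}
If $S$ has at least as many wins as $S'$, then $f(S)\ge f(S')-2\xi$.
\end{lemma}

\begin{proof}
Otherwise $S'$ beats $S$. It also beats every set that $S$ beats, since such
a set has value at most $f(S)+\xi<f(S')-\xi$.
\end{proof}

\subsection{Sampling and Exchange}

Let $h$ be submodular and let $R$ be a random set with arbitrary correlations
and marginals $y_e=\Prb(e\in R)$. The Lov\'asz extension bound
\citep{Lovasz} is
\begin{equation}
\E h(R)\ge\int_0^1h(\{e:y_e>\theta\})\,d\theta.
\label{eq:lovasz}
\end{equation}
In particular $h[t,Y]\ge(1-t)h(\varnothing)+t\,h(Y)$. If $h\ge0$, $y_e\ge\pi_1$
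on a set $B$, and $y_e\le\pi_0$ outside $B$, it gives
\begin{equation}
\E h(R)\ge(\pi_1-\pi_0)h(B).
\label{eq:sampling}
\end{equation}

We also use the theorem of \citet{GM}: if $B,B'$ are bases of a matroid and
$B_1,\ldots,B_q$ partition $B$, then $B'$ has a partition $B_1',\ldots,B_q'$
such that every $(B\setminus B_j)\cup B_j'$ is a base. Parts of a partition may
be empty throughout.

\begin{lemma}[Block exchange]
\label{lem:exchange}
Let $A,L$ be independent in a matroid. Let $A^+$ consist of $A$ and some dummy
elements, with $|A^+|\ge|L|$. There is $D\subseteq A^+$ with $|D|=|L|$ such
that, for every partition $X_1,\ldots,X_q$ of $A^+$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $L$ has a partition $L_1,\ldots,L_q$ with $|L_j|=|X_j\cap D|$,
$L_j\cap A\subseteq X_j$, and $(A\setminus X_j)\cup L_j$ independent;
\item $L\setminus A$ has a partition $L'_1,\ldots,L'_q$ with
$(L\setminus L_j')\cup(X_j\cap A)$ independent.
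\end{enumerate}
\end{lemma}

\begin{proof}
Add the dummies as coloops. Extend $L$ to an independent set
$L^+\subseteq L\cup A^+$ of size $|A^+|$, and put $K=L^+\cap A^+$. Restrict to
$L\cup A^+$, truncate to rank $|A^+|$, and contract $K$. In the resulting
matroid $B=A^+\setminus K$ and $B'=L\setminus A$ are complementary bases. Put
$D=B\cup(L\cap A)$.

For (a), apply the Greene--Magnanti theorem with $B_j=B\cap X_j$ and take
$L_j=B_j'\cup(L\cap X_j)$, noting that $L\cap X_j\subseteq K$. For (b), apply
it in the dual matroid, where $B$ and $B'$ are also bases. Taking complements
shows that each $B_j\cup(B'\setminus L_j')$ is a base. Its union with $K$
contains $(L\setminus L_j')\cup X_j$.
\end{proof}

\subsection{Parameters}

Until the proof of Theorem~\ref{thm:main}, $1/\eps$ is an integer larger than a
suitable absolute constant, and we assume
\begin{equation}
\OPT=1,\qquad k\ge\eps^{-139},\qquad \xi\le\frac1{\eps k}.
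\label{eq:standing}
\end{equation}
The first condition only fixes the unit of the analysis. Constants in
$O(\cdot)$ are absolute. We have not optimized the following choices.
\begin{center}
\small
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\toprule
$C=5/\eps$ & weight of an independent set & $b=\eps^{-6}$ & size of a greedy bundle\\
$w=\eps^{9}$ & length of a ruler cell & $\eta=\eps^{23}$ & relative error of a ruler\\
$\nu=\eps^{34}$ & at most $\nu k$ marks per cell & $\ell=\eps^{-49}$ & size of an entering block\\
$\beta=\eps^{92}$ & deletion threshold & $\mu=\eps^{105}$ & threshold for heavy elements\\
\bottomrule
\end{tabular}
\end{center}
Note that $2\xi\le\mu$ and $2\lceil k/b\rceil\xi\le4\eps^5$.

\section{The Algorithm and Its Components}

\subsection{Guidance and Its Removal}

It is convenient to describe all guesses as messages from a \emph{guide}. The
guide knows $f$, the comparator, and the execution so far, but no future coin.
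A guided algorithm pauses at numbered checkpoints. At each one the guide
either stays silent or sends a message of $O(\log n)$ bits. The
\emph{transcript} lists the messages together with their checkpoint numbers.
Silence is not recorded.

\begin{lemma}[Removing the guide]
\label{lem:guide}
Suppose a guided algorithm compares and outputs only independent sets, has
expected output value $v$, and receives at most $B$ messages in expectation.
Suppose that runs with at most $B/\eps$ messages have $n^{O(1)}$ checkpoints
and take time at most $T_0$. Then an unguided algorithm has expected value at
least $v-\eps-2\xi$. Whatever answers it receives, it compares and outputs only
independent sets and takes time $n^{O(B/\eps)}T_0$.
\end{lemma}

\begin{proof}
Draw the coins once. Replay the algorithm with these coins on every transcript
of at most $B/\eps$ entries. A replay returns $\varnothing$ if it meets an
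invalid message, exceeds its time, or is about to compare or output a dependent
set. Return the champion of all outputs. By Markov's inequality, the guide's
own transcript is on the list with probability at least $1-\eps$, and its
replay reproduces the guided run. Output values lie in $[0,1]$, so
Lemma~\ref{lem:rank} finishes the proof.
\end{proof}

\subsection{Residual Random Greedy with Bundles}

The procedure $\textsc{Grow}(Q_0,E,r)$ starts from $Q=Q_0\in\I$ and adds
bundles of at most $r$ elements of $E$. Put $p=\lceil k/r\rceil$. In each round
it chooses $Y_1,\ldots,Y_p$ in order. With $W_i=Y_1\cup\dots\cup Y_i$, the set
$Q\cup Y_i$ is the champion of
\[
\{Q\cup Y:\ Y\subseteq E\setminus(Q\cup W_{i-1}),\ |Y|\le r,\
Q\cup W_{i-1}\cup Y\in\I\}.
\]
Let $\Gamma=\sum_if(Y_i\mid Q)$, a number known only to the guide. Unless the
guide now stops the procedure, a uniformly random nonempty $Y_i$ is added to
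$Q$. There are at most $k$ additions and one message.

\begin{lemma}
\label{lem:grow}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In each round, every $T\subseteq E\setminus Q$ with $Q\cup T\in\I$ has a
partition into sets $T_1,\ldots,T_p$ of size at most $r$ such that
$f(T\mid Q)\le\sum_if(T_i\mid Q)\le\Gamma+2p\xi$.
\item Let $\Lambda>0$, and let $T_0\subseteq E\setminus Q_0$ satisfy
$Q_0\cup T_0\in\I$. Suppose the guide stops no later than the first round with
$\Gamma\le\Lambda$. Then for the final $Q$ the guide can maintain a set
$T\subseteq T_0\setminus Q$ with $Q\cup T\in\I$ and
\[
\E\Bigl[f(Q\cup T)+\tfrac2\Lambda f(Q)\Bigr]\ge
f(Q_0\cup T_0)+\tfrac2\Lambda f(Q_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $T_p,\ldots,T_1$ in this order, keeping at most $ir$ elements
unassigned before $T_i$ is chosen. If $(i-1)r+d$ elements are unassigned with
$d>0$, then $d$ of them augment $W_{i-1}$ in $M/Q$, because
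$|W_{i-1}|\le(i-1)r$. Let these form $T_i$. Otherwise take $T_i=\varnothing$.
Each $T_i$ was a candidate for $Y_i$, so
$f(T_i\mid Q)\le f(Y_i\mid Q)+2\xi$. The first inequality is submodularity.

(b) Consider a round with $\Gamma>\Lambda$ and $p'\ge1$ nonempty bundles.
Apply Lemma~\ref{lem:exchange}(b) in $M/Q$ with $A=W_p$, $L=T$ and these
bundles as parts, placing dummies in any part. If $Y_j$ is drawn, replace $T$
by $T\setminus(L_j'\cup Y_j)$. Each element enters or leaves $Q\cup T$ with
probability at most $1/p'$. By \eqref{eq:sampling} and $f(Q\cup T)\le1$, the
value $f(Q\cup T)$ falls by at most $2/p'$ in expectation. Meanwhile $f(Q)$
rises by $\Gamma/p'>\Lambda/p'$ in expectation. The displayed potential is
therefore a bounded submartingale, and optional stopping applies.
\end{proof}

\subsection{Preprocessing and Contraction}

\begin{lemma}[Preprocessing]
\label{lem:pre}
With $O(1/\mu)$ messages, the algorithm finds disjoint sets $Q,H,V$ and an
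order on $H\cup V$. The guide holds a set $O\subseteq V$ and weights $s_e\ge0$
on $H\cup V$, nondecreasing along the order, such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $Q\cup H\cup O\in\I$ and $\E f(Q\cup H\cup O)\ge1-3\eps$;
\item $f(e\mid Q)\le s_e\le2\mu$ for every $e\in H\cup V$;
\item $s(B):=\sum_{e\in B}s_e\le C$ whenever $B\subseteq H\cup V$ and $Q\cup B\in\I$;
\item either $f(Q\cup H)\ge f(Q\cup H\cup O)-2\eps$, or $f(Q\cup H)\ge f(Q)+2w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: total weight.} Run $\textsc{Grow}(\varnothing,U,1)$ until
$\Gamma\le1/\eps$. Apply Lemma~\ref{lem:grow}(b) with an optimal $T_0$ and call
the surviving set $O$. Then $\E f(Q\cup O)\ge1-2\eps$. Part (a), applied to the
elements with positive marginal, gives
\[
\sum_{e\in B}\max\{0,f(e\mid Q)\}\le1/\eps+2k\xi\le3/\eps
\qquad\text{whenever }Q\cup B\in\I.
\]
This bound persists when $Q$ grows.

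\emph{Step 2: heavy elements.} While some $e\in O$ has $f(e\mid Q)>\mu$, the
guide names it and it moves from $O$ to $Q$. This happens at most $1/\mu$ times
and leaves $Q\cup O$ unchanged. Rank the independent sets $Q+e$, $e\notin Q$,
from fewest wins to most. Let $s_e$ be the maximum of $0$ and all
$f(e'\mid Q)$ with $e'$ no later than $e$. Lemma~\ref{lem:rank} gives
$s_e\le\max\{0,f(e\mid Q)\}+2\xi$. The guide names the shortest prefix $E$
that contains $O$. On $E$ we have $s_e\le\mu+2\xi\le2\mu$, and (iii) holds
because $3/\eps+2k\xi\le C$.

\emph{Step 3: a margin.} Run $\textsc{Grow}(Q,E,b)$, with current set
$Q\cup H$, until $\Gamma\le\eps$ or $f(H\mid Q)\ge2w$. Replace $O$ by its
surviving part and put $V=E\setminus H$. Lemma~\ref{lem:grow}(a) gives (iv).
The final gain is at most $2w+2b\mu\le3w$. By Lemma~\ref{lem:grow}(b), this
step lowers the expected value in (i) by at most $6w/\eps\le\eps$.
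\end{proof}

In the first case of (iv), the guide has the algorithm output $Q\cup H$. From
now on we condition on a preprocessing outcome in the second case, and put
\[
g(S):=f(Q\cup H\cup S)\quad(S\subseteq V),\qquad a_0:=f(Q)\le g(\varnothing)-2w.
\]
A subset $S$ of $V$ is called independent if $Q\cup H\cup S\in\I$, and such
sets are compared by comparing their unions with $Q\cup H$. We have $g\le1$ on
independent sets, and $g(Y\mid S)\le s(Y)$ for all $Y,S\subseteq V$. The
purpose of $H$ is to let a ruler extend below $g(\varnothing)$.

\subsection{A Local Optimum}

The next lemma is the local-search inequality of \citet{Lee}. Larger exchanges
absorb the comparison errors.

\begin{lemma}
\label{lem:local}
With one message, the algorithm finds an independent $Z\subseteq V$ with
\[
g(Z\cap O)\le g(Z)+2\eps,\qquad g(Z\cap O)+g(Z\cup O)\le2g(Z)+2\eps.
\]
\end{lemma}

\begin{proof}
Put $p=\lceil k/b\rceil$. The neighbors of a set are the independent sets
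obtained by deleting at most $b$ elements and adding at most $b$ elements.
Starting from $\varnothing$, move $p/\eps$ times to the champion neighbor. Some
move gains at most $\eps/p$. The guide names it, and $Z$ is the set before that
move. No neighbor of $Z$ exceeds $g(Z)$ by more than $\eps/p+2\xi\le2\eps/p$.

Pad $Z$ to $k$ elements, split it into $p$ parts $X_j$ of size at most $b$, and
take the parts $L_j$ of $L=O$ from Lemma~\ref{lem:exchange}(a). Both
$Z_j=Z\setminus(X_j\setminus O)$ and
$Z_j\cup(L_j\setminus Z)=(Z\setminus X_j)\cup L_j$ are neighbors.
Submodularity gives
\[
\sum_j\bigl(g(Z_j)-g(Z)\bigr)\ge g(Z\cap O)-g(Z),\qquad
\sum_jg(L_j\setminus Z\mid Z_j)\ge g(Z\cup O)-g(Z).
\]
The first inequality proves the first claim, and the sum of the two proves the
second.
\end{proof}

If $f$ is monotone, the guide selects $Z=\varnothing$ instead.

\subsection{Stable States}

A \emph{state} is a pair $(t,A)$ with $\eps\le t\le1-\eps$ and $A\subseteq V$
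independent. Its \emph{value} is $F=g[t,A]$. Put
$\Delta_e(R)=g(R+e)-g(R-e)$. The state is \emph{stable} if
$\E_{R\sim tA}\Delta_e(R)\ge-\beta$ for every $e\in A$.

Stability does not bound $\Delta_e$ from below pointwise. We control large
negative marginals by writing $R$ as an intersection of two denser samples.
This is the simplest case of the boosting argument of \citet{GV}, which
\citet{FV} applied to submodular functions.

\begin{lemma}[Concentration]
\label{lem:variance}
In a stable state, $\E_{R\sim tA}|g(R)-F|\le2\eta$.
\end{lemma}

\begin{proof}
The Efron--Stein inequality gives
$\operatorname{Var}g(R)\le t(1-t)\sum_{e\in A}\E\Delta_e(R)^2$. The positive
parts of the $\Delta_e$ contribute at most $\sum_{e\in A}s_e^2\le2\mu C$.

Let $n_e=\max\{0,-\Delta_e\}\in[0,1]$, a nondecreasing function of $R$. By
stability, $\E n_e(R)^2\le\E n_e(R)\le\beta+s_e\le2\beta$. Write
$R=R_1\cap R_2$ with independent $R_1,R_2\sim\sqrt tA$. Then
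$n_e(R)^2\le n_e(R_1)n_e(R_2)$, so $\E n_e(R)^2\le(\E n_e(R_1))^2$. The
geometric mean of the two bounds is
\[
\E n_e(R)^2\le\sqrt{2\beta}\;\E n_e(R_1).
\]
For $S\subseteq A$, adding all elements of negative marginal leaves a
nonnegative value. Hence $\sum_{e\in A\setminus S}n_e(S)\le g(S)\le1$. Since
$n_e(R_1)$ is independent of the event $e\notin R_1$, we get
$(1-\sqrt t)\sum_e\E n_e(R_1)\le1$. Altogether
$\operatorname{Var}g(R)\le2\mu C+2\sqrt{2\beta}\le3\eta^2$.
\end{proof}

We use the following \emph{block coupling} repeatedly. Given $q\ge\eps^{-3}$,
put
\[
t'=\frac t{1-1/q},\qquad \delta=t'-t=\frac{t'}q.
\]
Give the elements of $A$ independent uniform labels in $\{1,\ldots,q\}$, and
let $X_j$ be the set with label $j$. Independently draw $R'\sim t'A$, and put
$S_j=R'\setminus X_j$. Over both sources of randomness, $S_j\sim tA$.

\begin{lemma}[Time shift]
\label{lem:shift}
For every $j$ and every independent $L$,
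\[
\E|g(R')-g(S_j)|\le11\delta/\eps,\qquad
\E g(L\mid R')\ge\E g(L\mid S_j)-7\delta/\eps,\qquad
g[t',A]\ge F-\delta/\eps.
\]
\end{lemma}

\begin{proof}
The positive part of $g(R')-g(S_j)$ has mean at most
$\E s(R'\setminus S_j)\le\delta C=5\delta/\eps$. Given $S_j$, each other element
lies in $R'$ with probability at most $\delta/(1-t)\le\delta/\eps$. By
\eqref{eq:sampling}, $\E h(R')\ge(1-\delta/\eps)\E h(S_j)$ for $h=g$ and for
$h=g(\,\cdot\cup L)$. These functions are at most $1$ and $2$, respectively, on
subsets of $A$. The three claims follow.
\end{proof}

\subsection{Rulers}

For a prefix $V'$ of $V$ with $\sigma:=\max_{e\in V'}s_e>0$, define
\begin{equation}
N=\min\{\lfloor C/\sigma\rfloor,\lfloor\nu k\rfloor\},\qquad
\zeta=\frac{60\,\eps^{-10}}N.
\label{eq:N}
\end{equation}
By \eqref{eq:standing} and Lemma~\ref{lem:pre},
\begin{equation}
1/\mu\le N\le k,\qquad \xi\le\eps\eta w/N,\qquad
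|O\setminus V'|\le\min\{k,C/\sigma\}\le2N/\nu.
\label{eq:Nfacts}
\end{equation}
The last bound holds because every element after $V'$ has weight at least
$\sigma$. It is the reason for using prefixes: the number of optimal elements
outside $V'$ is at most a constant times the inverse resolution $1/\zeta$.

\begin{lemma}[Ruler]
\label{lem:ruler}
Let $(t,A)$ be stable with value $F\ge a_0+w$. Suppose that some independent
$L\subseteq V'$ has $\E_{R\sim tA}g(L\mid R)\ge\eps$. With $O(\eps^{-33})$
messages in expectation, the algorithm constructs a function $\hg$ on
independent sets with the following properties. It can evaluate $\hg-a_0$ by
$n^{O(1)}$ comparisons of independent sets. For some $a_1\ge F+2w$, let $c(S)$
be the point of $[a_0,a_1]$ nearest to $g(S)$. Then $|\hg(S)-c(S)|\le2\eta$,
and whenever $c(S)\le c(S')$,
\begin{equation}
(1-\eta)\bigl(c(S')-c(S)\bigr)-\zeta\ \le\ \hg(S')-\hg(S)\ \le\ c(S')-c(S)+\zeta.
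\label{eq:ruler}
\end{equation}
\end{lemma}

\begin{proof}
The guide first sends the length of $V'$ and the number $N$.

\emph{Step 1: a sample with room.} For $S\subseteq A$, let $x(S)\in[0,1]$ be
the maximum of $g(T\mid S)$ over $T\subseteq V'\setminus S$ with $S\cup T$
independent. Use the block coupling with $q=\eps^{-3}$, and take the parts
$L_j$ from Lemma~\ref{lem:exchange}(a). Then
\[
\sum_jx(S_j)\ge\sum_jg(L_j\setminus R'\mid S_j)\ge g(L\mid R').
\]
By Lemma~\ref{lem:shift}, the right side has mean at least
$\eps-7\eps^2\ge\eps/2$. So $S\sim tA$ has $\E x(S)\ge\eps^4/2$, and
$x(S)\ge\eps^4/4$ with probability at least $\eps^4/4$. By
Lemma~\ref{lem:variance}, $\Prb(g(S)<F-w)\le2\eta/w\le\eps^4/8$.

\emph{Step 2: material for the ruler.} In one trial, the algorithm draws
$S\sim tA$ and runs $\textsc{Grow}(Q\cup H\cup S,V',b)$ until
$\Gamma\le\Lambda:=\eps^4/16$. Let $G$ be the set added. If
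$x(S)\ge\eps^4/4$, the two parts of Lemma~\ref{lem:grow} give
\[
(1+2/\Lambda)\,\E[g(G\mid S)\mid S]\ge\eps^4/4-\Lambda-4\eps^5\ge\eps^4/8.
\]
The conditional mean of $g(G\mid S)\le1$ is thus $\Omega(\eps^8)$, while
$w=\eps^9$. With probability $\Omega(\eps^{12})$, a trial therefore satisfies
\[
g(S)\ge F-w,\qquad g(G\mid S)\ge20w.
\]
Trials are repeated until the guide accepts such a pair $(S,G)$. This takes
$O(\eps^{-12})$ messages in expectation.

\emph{Step 3: greedy chains.} Deal the elements of $G$ cyclically into $N$
packets, from last to first in the order. Each packet has weight at most
$\sigma+s(G)/N\le\tau:=2C/N$. Let $a_1$ be the least number in
$a_0+w\mathbb N$ that is at least $F+2w$. Divide $[a_0,a_1]$ into at most $2/w$
cells $[a,a+w]$; the guide sends their number.

Fix a cell. Add the elements of $H\cup S$ to $Q$ one at a time in a fixed
order. The guide names the last set $B_0$ of this sequence with $f(B_0)\le a$.
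If $B_0$ is the whole set, then $f(B_0)\ge F-w>a-3w$. Otherwise
$f(B_0)>a-2\mu$. In both cases submodularity gives
$f(B_0\cup G)\ge a+17w$.

Obtain $B_j$ from $B_{j-1}$ by adding the unused nonempty packet that yields
the champion. All these sets lie in $\I$. Put $d_j=f(B_j)-f(B_{j-1})$, and
consider the indices up to the first with $f(B_j)>a+w$. Before each of these
steps, at most $N$ unused packets together add at least $16w$. Hence
\[
8w/N\le16w/N-2\xi\le d_j\le\tau,\qquad d_j\le d_i+2\xi\quad(i<j).
\]
The last inequality holds because the $j$th packet was available at step $i$,
with marginal at least $d_j$.

\emph{Step 4: calibration.} Round $\min_{i\le j}d_i$ down to a power of
$1-\eta/2$ and call the result $\widehat d_j$. Since $2\xi\le\eta d_j/2$ by
\eqref{eq:Nfacts},
\[
(1-\eta)d_j\le\widehat d_j\le d_j.
\]
The sequence $\widehat d_j$ is nonincreasing. The ratio of any two $d_j$ is at
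most $C/(4w)$, so it takes $O(\eta^{-1}\log(1/\eps))$ distinct values. The
guide sends their exponents and the indices where they change. It also sends
the interval of indices with $f(B_j)\in(a,a+w]$; these $B_j$ are the
\emph{marks} of the cell. Over all cells this takes $O(\eps^{-33})$ messages.
For every independent $S'\subseteq V$ define
\[
\hg(S')=a_0+\sum_{\text{cells}}\ \sum_{\text{marks }B_j}
\widehat d_j\,\one[\,Q\cup H\cup S'\succeq B_j\,].
\]

\emph{Step 5: accuracy.} Let $\rho(y)$ be the sum of $\widehat d_j$ over all
marks of value at most $y$. Marks in one cell are more than $2\xi$ apart, so at
most one per cell lies within $\xi$ of $g(S')$. All marks lie in $(a_0,a_1]$.
Thus
\[
|\hg(S')-a_0-\rho(c(S'))|\le2\tau/w.
\]
For $y\le y'$ in one cell, the sum of $d_j$ over its marks in $(y,y']$
telescopes to within $\tau$ of $y'-y$. Summing over cells, for
$a_0\le y\le y'\le a_1$ we obtain
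\[
(1-\eta)(y'-y)-2\tau/w\le\rho(y')-\rho(y)\le y'-y+2\tau/w.
\]
As $6\tau/w=\zeta$, this proves \eqref{eq:ruler}. Taking $y=a_0$, where
$\rho=0$, gives $|\hg-c|\le\eta+\zeta\le2\eta$.
\end{proof}

\subsection{The Block Exchange Process}

The guide fixes prefixes $\varnothing=V_0\subseteq\dots\subseteq V_m=V$ with
$s(O\cap(V_i\setminus V_{i-1}))\le\eps$ and $m=O(\eps^{-2})$. This is possible
because $s(O)\le C$ and $s_e\le\eps/2$. Put $t_*=0.37$. Let $O_t=O\setminus Z$
for $t<t_*$, and $O_t=O$ otherwise. For a state $(t,A)$ define
\[
\Psi_i=\E_{R\sim tA}\,g(O_t\cap V_i\mid R),
\qquad\text{so that}\qquad \Psi_0=0,\quad\Psi_i\le\Psi_{i-1}+\eps.
\]
The \emph{index} of the state is the least $i$ with $\Psi_i\ge\eps$, or $m+1$
if there is none.

The process is divided into \emph{phases}. Let $F_0$ and $i_0$ be the value
and index of the state in which a phase opens. If $i_0\le m$, the phase is
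\emph{active}, and the algorithm builds a ruler $\hg$ for $V'=V_{i_0}$.
Otherwise it is \emph{idle}; we then put $N=1/\mu$ and, for the analysis only,
$\hg=g$. In both cases $q=\lceil\eps^{12}N\rceil\ge\eps^{-93}$.

A \emph{step} draws the blocks $X_1,\ldots,X_q$ of the block coupling and moves
to time $t'$. Call $Y\subseteq V\setminus(A\setminus X_j)$ \emph{admissible for
$j$} if $|Y|\le\ell$, the set $(A\setminus X_j)\cup Y$ is independent, and
$Y\cap Z=\varnothing$ in case $t<t_*$. Its measured gain is
\[
v_{j,Y}=\hg[t',(A\setminus X_j)\cup Y]-\hg[t',A\setminus X_j].
\]
In an active phase, the algorithm estimates these gains by sampling. By
Hoeffding's inequality, $n^{O(1)}$ samples per gain give estimates
$\widetilde v_{j,Y}$ whose largest error has mean at most $\eps^2/q$. It then
solves the following linear program over admissible pairs:
\begin{equation}
\begin{aligned}
\text{maximize }\ &\textstyle\sum_{j,Y}\lambda_{j,Y}\widetilde v_{j,Y}\\
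\text{subject to }\ &\textstyle\lambda\ge0,\qquad\sum_Y\lambda_{j,Y}=1\quad(1\le j\le q),\\
&\textstyle\sum_j\sum_{Y\ni e}\lambda_{j,Y}\le1-t'\,\one[e\in A]\quad(e\in V).
\end{aligned}
\label{eq:lp}
\end{equation}
In an idle phase it uses the feasible solution $\lambda_{j,\varnothing}=1$.

\begin{algorithm}[ht]
\caption{Block exchange process}
\label{alg:main}
\begin{algorithmic}[1]
\State $t\gets\eps$, $A\gets\varnothing$
\Loop
\State While some $e\in A$ has $\E_{R\sim tA}\Delta_e(R)<-\beta$, the guide
names $e$ and it is \emph{deleted}
\State If $g[t,A]<a_0+w$, the guide orders a \emph{reset} $A\gets\varnothing$
\State The guide opens a new phase if one of (P1)--(P3) holds\label{line:phase}
\State If $t\ge1-2\eps$, \Return a sample $R_{\rm out}\sim tA$
\State Draw $X_1,\ldots,X_q$ and compute $\lambda$
\State Draw $J$ uniformly from $\{1,\ldots,q\}$, then $Y$ with probability $\lambda_{J,Y}$
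\State $A\gets(A\setminus X_J)\cup Y$, \ $t\gets t'$
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} opens a phase under any of the following conditions:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em,itemsep=0pt]
\item this is the first iteration, or the first with $t\ge t_*$, or a reset has just occurred;
\item the current value $F$ satisfies $|F-F_0|>w$;
\item the current index is smaller than $i_0$.
\end{enumerate}
At the end the guide names the better of $R_{\rm out}$ and $Z$. Its union with
$Q\cup H$ is the output.

After line~\ref{line:phase} the state is stable, and
\begin{equation}
\text{active phase: }\ a_0+w\le F\le a_1-w,\quad\Psi_{i_0}\le2\eps;
\qquad\text{idle phase: }\ \Psi_m<\eps.
\label{eq:invariant}
\end{equation}
Indeed, a reset gives value $g(\varnothing)\ge a_0+2w$. Condition (P2) keeps
$F\le F_0+w$, and (P3) keeps $\Psi_i<\eps$ for all $i<i_0$. Every step advances
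time by at least $\eps/k$, so there are at most $k/\eps$ steps.

\section{Robustness of the Block Process}

\subsection{The Gain of One Step}

We first show that most of the weight of the large optimal elements can be
placed in blocks of constant size.

\begin{lemma}[Small blocks]
\label{lem:blocks}
Let $L\subseteq O_t$. As a function of $X_1,\ldots,X_q$, one can choose
disjoint sets $L_1,\ldots,L_q\subseteq L$, with $L_j$ admissible for $j$, such
that
\[
\E\,s\Bigl(L\setminus\bigcup_jL_j\Bigr)\le s(L)\,\frac{|L|}{q\ell}.
\]
\end{lemma}

\begin{proof}
The subsets of $L$ admissible for $j$ are the independent sets of a matroid on
$L$. By the matroid union theorem \citep[Chapter~42]{Schrijver}, the unions of
one such set for each $j$ also form a matroid. Let $\operatorname{rk}$ be its
rank function.

Fix $L'\subseteq L$. Pad $A$ with dummies and label these at random as well.
Lemma~\ref{lem:exchange}(a) partitions $L'$ into parts that are admissible
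except possibly for their sizes. Each size has the law of a binomial variable
$K$ with parameters $|L'|$ and $1/q$. Truncating the parts to size $\ell$, and
using $\max\{0,K-\ell\}\le K(K-1)/\ell$, gives
\[
\E\bigl[|L'|-\operatorname{rk}(L')\bigr]\le\frac q\ell\Bigl(\frac{|L'|}q\Bigr)^2
\le|L'|\,\frac{|L|}{q\ell}.
\]
By the greedy algorithm, the maximum weight of an independent set of the union
matroid is $\int_0^\infty\operatorname{rk}(\{e\in L:s_e>x\})\,dx$. Apply the
last bound to each level set and integrate.
\end{proof}

\begin{lemma}[Measured gain]
\label{lem:step}
Condition on the execution up to the start of a step from $(t,A)$ to
$(t',A')$. Then
\[
\E\,\hg[t',A']-\hg[t,A]\ \ge\ \delta\bigl(\Psi_m-O(\eps)\bigr).
\]
\end{lemma}

\begin{proof}
Since $S_j\sim tA$, we have $\E\,\hg[t',A\setminus X_J]=\hg[t,A]$. The left
side therefore equals $q^{-1}\E\sum_{j,Y}\lambda_{j,Y}v_{j,Y}$. In an idle phase
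this is $0$ and $\Psi_m<\eps$, so assume that the phase is active. Estimation
lowers the expected true objective of \eqref{eq:lp} by at most $2\eps^2$. As
$1/q=\delta/t'\le\delta/\eps$, it suffices to exhibit feasible solutions with
expected true objective at least $t'(\Psi_m-2\eps)-O(\eps^2)$.

\emph{Step 1: a feasible solution.} Let $L=O_t\setminus V_{i_0}$, and take
$L_1,\ldots,L_q$ from Lemma~\ref{lem:blocks}. By \eqref{eq:Nfacts}, the expected
weight left out is at most $2CN/(\nu q\ell)\le10\eps^2$. Given the blocks, let
$\lambda_{j,\cdot}$ be the law of $Y_j=L_j\setminus R'$. The $L_j$ are disjoint,
and an element of $A$ avoids $R'$ with probability $1-t'$. Hence $\lambda$ is
feasible.

Since $L_j\cap A\subseteq X_j$, the sets $Y_j$ and $S_j$ are independent random
variables given the blocks. Draw fresh samples $Y_j'\sim t'Y_j$ and put
\[
D_j=g(Y_j'\mid S_j),\qquad\widehat D_j=\hg(S_j\cup Y_j')-\hg(S_j).
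\]
The expected true objective of this solution is $\sum_j\E\widehat D_j$.

\emph{Step 2: the true gain.} Condition on the blocks and on $R'$. By
\eqref{eq:lovasz}, the mean of $D_j$ is at least $t'g(Y_j\mid S_j)$. This is at
least $t'g(Y_j\mid R')$, because $Y_j$ is disjoint from $R'\supseteq S_j$.
Moreover,
\[
\sum_jg(Y_j\mid R')\ge g\Bigl(\bigcup_jL_j\Bigm|R'\Bigr)
\ge g(L\mid R')-s\Bigl(L\setminus\bigcup_jL_j\Bigr).
\]
Submodularity and \eqref{eq:invariant} give
$\E_{R\sim tA}g(L\mid R)\ge\Psi_m-\Psi_{i_0}\ge\Psi_m-2\eps$. With
Lemma~\ref{lem:shift} we obtain
\[
\sum_j\E D_j\ge t'(\Psi_m-2\eps)-O(\eps^2).
\]

\emph{Step 3: the measurement error.} We claim that
\begin{equation}
\widehat D_j\ge D_j-\zeta-s(L_j)\bigl(\eta+\one[\,|g(S_j)-F|>w/2\,]\bigr).
\label{eq:measure}
\end{equation}
If $D_j\le0$, then $c$ falls by at most $|D_j|$, and the upper bound in
\eqref{eq:ruler} gives $\widehat D_j\ge D_j-\zeta$. Otherwise
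$0<D_j\le s(L_j)\le2\ell\mu\le w/2$. If the indicator vanishes, both values of
$g$ lie in $[a_0,a_1]$ by \eqref{eq:invariant}, so
$\widehat D_j\ge(1-\eta)D_j-\zeta$. If it does not vanish, we use
$\widehat D_j\ge-\zeta$. This proves \eqref{eq:measure}.

We have $q\zeta=O(\eps^2)$ and $\eta\sum_js(L_j)\le\eta C=O(\eps^2)$. The
indicator may be correlated with $s(L_j)$, so we bound it by
$\frac2w|g(R')-F|+\frac2w|g(R')-g(S_j)|$. For the first term use
$\sum_js(L_j)\le C$, and for the second use $s(L_j)\le2\ell\mu$. By
Lemmas~\ref{lem:variance} and~\ref{lem:shift}, the expected total is at most
\[
\frac{2C}w\Bigl(2\eta+\frac{11\delta}\eps\Bigr)
+\frac{4\ell\mu}w\cdot\frac{11q\delta}\eps=O(\eps^{13}).
\]
Thus $\sum_j\E\widehat D_j\ge\sum_j\E D_j-O(\eps^2)$, as required.
\end{proof}

\subsection{Few Deletions and Few Phases}

Let $(t_u,A_u)$, $u=1,2,\ldots$, be the successive states after
line~\ref{line:phase}. Let $F_u$ be their values and $\mathcal F_u$ the history
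at that point, including any ruler just built. The step length
$\delta_u=t_{u+1}-t_u$ is $\mathcal F_u$-measurable. All sequences are frozen at
termination.

\begin{lemma}
\label{lem:count}
In expectation there are $O(\eps^{-94})$ deletions and $O(\eps^{-22})$ phases.
\end{lemma}

\begin{proof}
Consider a step, with the blocks and $\lambda$ fixed. A sample from the new
state is $(R'\setminus X_J)\cup Y'$, where $Y'\sim t'Y$. Given $R'$, it misses
each element of $R'$ with probability at most $1/q$. By the capacities in
\eqref{eq:lp}, it contains each other element with probability at most $1/q$.
Hence \eqref{eq:sampling} and Lemma~\ref{lem:shift} give
\begin{equation}
\E\,g[t',A']\ge(1-2/q)\,g[t',A]\ge F-3\delta/\eps.
\label{eq:crude}
\end{equation}
All steps together thus lower the value by at most $3/\eps$ in expectation.
A deletion raises it by at least $\eps\beta$, and a reset by at least $w$.
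Values lie in $[0,1]$, so the expected numbers of deletions and resets are at
most $4/(\eps^2\beta)$ and $4/(\eps w)$.

By \eqref{eq:crude}, $W_u=F_u+3t_u/\eps$ is a submartingale with values in
$[0,4/\eps]$. Let $u_1\le u_2\le\cdots$ be the times at which phases open,
continued by the terminal time. These are bounded stopping times. Optional
stopping and $W\ge0$ give
\[
\E(W_{u_{r+1}}-W_{u_r})^2\le\E W_{u_{r+1}}^2-\E W_{u_r}^2,
\]
and the right sides sum to at most $16/\eps^2$. The squared increments of
$3t_{u_r}/\eps$ sum to at most $9/\eps^2$. Therefore
$\E\sum_r(F_{u_{r+1}}-F_{u_r})^2\le50/\eps^2$, and (P2) opens at most
$50/(\eps w)^2=O(\eps^{-20})$ phases in expectation. Condition (P1) opens at
most $2+4/(\eps w)$. Finally, (P3) lowers $i_0$, so it opens at most
$m=O(\eps^{-2})$ phases in a row.
\end{proof}

\subsection{The Integral Inequality}

The chosen block may cause a loss that its ruler does not register. For this
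reason we follow the measured value during a phase, and compare it with the
true value only at stable states. Put
\[
\Phi_u=\hg[t_u,A_u],\qquad P_u=\E_{R\sim t_uA_u}\,g(R\cup O_{t_u})\in[0,2],
\]
where $\hg$ belongs to the current phase. For $x\in[\eps,1-2\eps)$, let $u(x)$
be the index with $t_u\le x<t_{u+1}$. It is a stopping time. Put
$P(x)=\E P_{u(x)}$.

\begin{proposition}
\label{prop:integral}
$\displaystyle e\cdot\E g(R_{\rm out})\ge\int_\eps^{1-2\eps}e^xP(x)\,dx-O(\eps)$.
\end{proposition}

\begin{proof}
Consider any stable state of value $F$ and any ruler. Projection onto
$[a_0,a_1]$ is $1$-Lipschitz. By Lemmas~\ref{lem:variance}
and~\ref{lem:ruler}, $\hg[t,A]$ is therefore within $4\eta$ of the projection
of $F$. This gives
\begin{equation}
\hg[t,A]\le\max\{F,a_0\}+4\eta,\qquad|\Phi_u-F_u|\le4\eta,
\label{eq:track}
\end{equation}
where the second bound uses \eqref{eq:invariant}. Both bounds are trivial when
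$\hg=g$.

Now follow the measured value from the end of step $u$ to $\Phi_{u+1}$. By
\eqref{eq:ruler}, a deletion lowers it by at most $2\mu+\zeta=O(\eps^{95})$.
After the deletions the state is stable, and both its value and $a_0$ are at
most $F_{u+1}$. If a phase opens, with or without a reset, \eqref{eq:track}
bounds the further decrease by $8\eta$. If none opens, nothing else changes.
Let $\mathrm{loss}_u\ge0$ be the sum of these bounds. By
Lemma~\ref{lem:count}, $\E\sum_u\mathrm{loss}_u=O(\eps)$.

At state $u$ we have $\Psi_m=P_u-F_u$. Lemma~\ref{lem:step} and
\eqref{eq:track} give
\[
\E[\Phi_{u+1}+\mathrm{loss}_u\mid\mathcal F_u]
\ge(1-\delta_u)\Phi_u+\delta_uP_u-O(\eps)\delta_u.
\]
Multiply by $e^{t_{u+1}}$, use
$e^{t_{u+1}}(1-\delta_u)=e^{t_u}-O(\delta_u^2)$, and sum over the steps. Since
$\Phi_1\ge-4\eta$, the terminal value of $e^{t}\Phi$ has mean at least
$\E\sum_u\delta_ue^{t_{u+1}}P_u-O(\eps)$. The expected sum is at least the
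stated integral. The terminal value of $e^t\Phi$ is at most $eF+O(\eta)$ by
\eqref{eq:track}.
\end{proof}

\begin{lemma}[Inclusion probabilities]
\label{lem:marginals}
Let $R(x)$ be a sample from state $u(x)$. Over the whole process,
$\Prb(e\notin R(x))\ge\exp(-(1+\eps)x)$ for every $e\in V$, and
$\Prb(e\notin R(x))\ge\exp(-(1+\eps)\max\{0,x-t_*\})$ for $e\in Z$.
\end{lemma}

\begin{proof}
Put $y_u=t_u\one[e\in A_u]$. Deletions and resets only lower $y_u$. The
capacities in \eqref{eq:lp} give
\[
\E[y_{u+1}\mid\mathcal F_u]\le t_{u+1}\Bigl(1-\frac1q\Bigr)\one[e\in A_u]
+\frac{t_{u+1}}q\bigl(1-t_{u+1}\one[e\in A_u]\bigr)\le y_u+\delta_u(1-y_u).
\]
Since $(1-\delta_u)\exp((1+\eps)\delta_u)\ge1$, the sequence
$(1-y_u)\exp((1+\eps)t_u)$ is a submartingale that starts above $1$. Stop it at
$u(x)$ and use $t_{u(x)}\le x$. An element of $Z$ cannot enter in a step that
starts before $t_*$. For such an element the same argument applies with
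$\max\{0,t_u-t_*\}$ in place of $t_u$ in the exponent.
\end{proof}

\subsection{Combining the Pieces: The Main Theorem}

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1/2]$ there is a randomized algorithm with the following
property. Given a matroid of rank $k$ and a $\xi$-controlled comparator for a
nonnegative submodular $f$, it returns $A_{\rm out}$ with
\[
\E f(A_{\rm out})\ge(\alpha-\eps)\OPT-\max\{2,\eps k\}\,\xi,
\]
where $\alpha=0.3856$ in general and $\alpha=1-1/e$ if $f$ is monotone. The
algorithm is not told $\xi$, $\OPT$, or whether $f$ is monotone. Whatever
answers it receives, it compares only independent sets, returns an independent
set, and stops within time $n^{\poly(1/\eps)}$.
\end{theorem}

\begin{proof}
We first assume \eqref{eq:standing} and show that, conditionally on
preprocessing, the guided output has expected value at least
$\alpha g(O)-O(\eps)$. This is immediate in the first case of
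Lemma~\ref{lem:pre}(iv), so consider the second.

\emph{Monotone case.} Here $Z=\varnothing$ and $P(x)\ge g(O)$.
Proposition~\ref{prop:integral} gives
$\E g(R_{\rm out})\ge(1-1/e)g(O)-O(\eps)$.

\emph{Non-monotone case.} The calculation follows \citet{BF19}. Put
$g_\cap=g(Z\cap O)$ and $g_\cup=g(Z\cup O)\le2$. If $B$ avoids $Z$ and
$O'\in\{O\setminus Z,O\}$, then $(B\cup O')\cap(Z\cup O)=O'$. Hence
\[
g(B\cup O')\ge g(O')-g_\cup.
\]
Also $g(O\setminus Z)\ge g(O)-g_\cap$. The target $O_{t_{u(x)}}$ is
$O\setminus Z$ for $x<t_*$ and is $O$ for $x\ge t_*+\eps$. Apply
\eqref{eq:lovasz} to $R(x)$ and $h=g(\,\cdot\cup O')$, where $O'$ is this
target. By Lemma~\ref{lem:marginals}, the level set is empty for a measure of at
least $e^{-(1+\eps)x}$ of thresholds. It avoids $Z$ for a measure of at least
$e^{-(1+\eps)\max\{0,x-t_*\}}$. Therefore
\[
P(x)+O(\eps)\ge
\begin{cases}
g(O)-g_\cap-(1-e^{-x})g_\cup,&x<t_*,\\
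e^{t_*-x}g(O)-(e^{t_*-x}-e^{-x})g_\cup,&x\ge t_*+\eps.
\end{cases}
\]
The omitted parts of $[0,1]$ have length $O(\eps)$. Put
$\gamma_1=e^{t_*}-1=0.44773\ldots$ and
$\gamma_2=(2-t_*)e^{t_*}-2=0.35980\ldots$. Integration gives
\[
e\cdot\E g(R_{\rm out})\ge(1+\gamma_2)g(O)-\gamma_1g_\cap-\gamma_2g_\cup-O(\eps).
\]
By Lemma~\ref{lem:local},
\[
\gamma_1g_\cap+\gamma_2g_\cup=\gamma_2(g_\cap+g_\cup)+(\gamma_1-\gamma_2)g_\cap
\le(\gamma_1+\gamma_2)g(Z)+O(\eps).
\]
Consequently
\[
\E\max\{g(R_{\rm out}),g(Z)\}\ge\frac{1+\gamma_2}{e+\gamma_1+\gamma_2}\,g(O)-O(\eps)
\ge0.3856\,g(O)-O(\eps).
\]

\emph{Removing the guide.} By Lemma~\ref{lem:pre}(i), the unconditional
expected value is at least $\alpha-O(\eps)$. Preprocessing uses
$O(\eps^{-105})$ messages. By Lemmas~\ref{lem:ruler} and~\ref{lem:count}, the
process uses $O(\eps^{-94}+\eps^{-22}\eps^{-33})$ more in expectation. Each call
to \textsc{Grow} uses a message. A run with $O(\eps^{-106})$ messages thus has
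$n^{O(1)}$ checkpoints, as $n\ge\eps^{-139}$, and takes time $n^{O(\ell)}$.
Lemma~\ref{lem:guide} gives an unguided algorithm with expected value at least
$\alpha-O(\eps)$ and running time $n^{O(\eps^{-106})}$.

\emph{Removing the assumptions.} Given the target $\eps$, choose an internal
accuracy $\eps'=\Theta(\eps)$ with $\eps'\le\eps$, so that the loss $O(\eps')$
is at most $\eps$. If $k<(\eps')^{-139}$, return the champion of all
independent sets. This takes time $n^{O(k)}$ and loses at most $2\xi$.
Otherwise run the algorithm above. If $\OPT=0$ or $\xi>\OPT/(\eps'k)$, the
claimed bound is nonpositive. In the remaining case, dividing $f$ and $\xi$ by
$\OPT$ leaves the comparator unchanged and gives \eqref{eq:standing}.
\end{proof}

\section{Offline-to-Online Dueling Bandits}

Assume now that $f\le1$ on $\I$. We use the dueling protocol of \citet{Yue}.
In round $t$ the learner plays two sets $S_t,S_t'\in\I$, possibly equal, and
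sees only which one wins. Outcomes are independent, and for some unknown
$\kappa\in(0,1]$,
\[
\Prb(S\text{ beats }S')\ge\tfrac12+\kappa\bigl(f(S)-f(S')\bigr)
\qquad\text{whenever }f(S)>f(S').
\]
This includes the Bradley--Terry model with utilities $f$. Define
\[
R_\alpha(T)=\alpha T\,\OPT-\E\sum_{t=1}^T\frac{f(S_t)+f(S_t')}2.
\]

\begin{corollary}[Dueling bandits with feasible actions]
\label{cor:duel}
Let $\alpha$ be as in Theorem~\ref{thm:main}. For every $\eps\in(0,1/2]$, a
learner that knows neither $T$ nor $\kappa$ achieves
$R_{\alpha-\eps}(T)\le n^{\poly(1/\eps)}\sqrt T/\kappa$ for every $T$.
\end{corollary}

\begin{proof}
We use the explore-then-commit scheme of \citet{Nie} in epochs, with a coupling
like that of \citet{Aggarwal}. Put $\eps_1=\eps/4$, and let $K$ bound the number
of comparisons in Theorem~\ref{thm:main} at accuracy $\eps_1$. Epoch $j$
consists of rounds $2^j,\ldots,2^{j+1}-1$. While $\eps_12^j<K$, play
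$\varnothing$; this takes at most $2K/\eps_1$ rounds. In a later epoch, let
$r_j$ be the largest odd integer at most $\eps_12^j/K$. Reserve the first
$\lfloor\eps_12^j\rfloor$ rounds for one run of the offline algorithm. Answer
each new comparison by the majority of $r_j$ duels and store the answer. In the
other rounds, play the output against itself.

For the analysis, draw the $r_j$ outcomes of every pair in advance. Put
$\xi_j=\sqrt{\ln(K/\eps_1)/(2\kappa^2r_j)}$. In the majority tournament, reverse
every pair whose winner is worse by more than $\xi_j$. The result is a
$\xi_j$-controlled comparator, independent of the algorithm's coins. The runs
on the two tournaments agree until a reversed pair is first queried. By
Hoeffding's inequality, each new pair is reversed with conditional probability
at most $\eps_1/K$. The actual output therefore has expected value at least
$(\alpha-2\eps_1)\OPT-(k+2)\xi_j$.

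At most $2\eps_1T$ of the first $T$ rounds are reserved, and their rewards are
nonnegative. Since $r_j\ge\eps_12^j/(3K)$,
\[
R_{\alpha-4\eps_1}(T)\le\frac{2K}{\eps_1}+(k+2)\sum_{K/\eps_1\le2^j\le T}2^j\xi_j
=O\Bigl(\frac K\eps+\frac{k+2}\kappa\sqrt{\frac{KT\ln(K/\eps_1)}\eps}\Bigr).
\qedhere
\]
\end{proof}

The corollary also covers full-bandit rewards in $[0,1]$ with mean
$\varphi(f(S))$, where the unknown link satisfies
$\varphi(y)-\varphi(x)\ge2\kappa(y-x)$ for $x\le y$. To simulate a duel, play
$S$ and then $S'$, observe $Y$ and $Y'$, and let $S$ win with probability
$(1+Y-Y')/2$. Regret is still measured in $f$. In this model even the mean
reward need not be submodular.

\section{A Lower Bound on the Exponent}

The error term of Theorem~\ref{thm:main} cannot be achieved with
$\poly(n,1/\eps)$ comparisons. The proof is a planted-set argument of the kind
used by \citet{HorelSinger} and \citet{HassidimSinger}.

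\begin{theorem}
\label{thm:lower}
Fix $\eps\in(0,1/8]$. Suppose an algorithm guarantees
$\E f(A_{\rm out})\ge\frac14\OPT-\max\{2,\eps k\}\xi$ for all nonnegative
additive $f$, all uniform matroids and all $\xi$-controlled comparators. Then
its worst-case number of comparisons is $\Omega(n^{1/(16\eps)})$ for infinitely
many $n$, even if it is told $\xi$.
\end{theorem}

\begin{proof}
Let $k$ be large, $n=k^4$, $h=\lfloor1/(8\eps)\rfloor$ and $\xi=h/k$. Take the
uniform matroid of rank $k$, a uniformly random $k$-set $O$, and
$f(S)=|S\cap O|/k$. The comparator treats sets with $|S\cap O|\le h$ as having
value zero, uses true values otherwise, and breaks ties in a fixed order. It is
$\xi$-controlled.

Suppose the algorithm makes at most $K$ comparisons. Fix its coins and run it
on the tie-breaking order alone. It compares or outputs at most $2K+1$
independent sets, none of which depends on $O$. Each meets $O$ in more than $h$
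elements with probability at most $\binom k{h+1}(k/n)^{h+1}\le n^{-(h+1)/2}$.
If none does, the actual run is the same and has output value at most $h/k$.
Hence
\[
\frac18\le\frac14-\eps h\le\E f(A_{\rm out})\le\frac hk+(2K+1)\,n^{-(h+1)/2}.
\]
Since $h+1>1/(8\eps)$, the claim follows.
\end{proof}

\section{Conclusion}

Unreliable comparisons of feasible sets suffice to approach the optimal factor
$1-1/e$ for monotone submodular maximization over a matroid, and to exceed
$0.385$ for non-monotone objectives. The numerical information that the
exchange process needs amounts to $O_\eps(\log n)$ bits and can be enumerated.

Two gaps remain. Our non-monotone factor is below the $0.401$ available from
values. Also, Theorem~\ref{thm:lower} relies on errors of order
$\OPT/(\eps k)$. It does not exclude a $\poly(n,1/\eps)$ algorithm when the
comparisons of feasible sets are exact.

\end{document}
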